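# ASYMPTOTICALLY OPTIMAL BUDGET FOR NESTED VALUE-AT-RISK WITH PRECISION TOLERANCE: SOBOLEV SIMULATORS WITH CHOSEN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuang, Liu, and Zhu (2024) showed that a rounded nested estimator of Value-at-Risk (VaR) reaches a modified mean squared error $\varepsilon$ with a budget of order $\log(1/\varepsilon)$. This paper determines how far the budget can be reduced by choosing the simulator's $D$ Gaussian inputs. We require an error $O(\varepsilon)$ for all square-integrable simulators that obey a known conditional variance bound and whose gradient has a finite $p$th moment, $1\le p<D$. Suppose such a simulator has a unique target VaR and is mean-square continuous in the scenario. Then the least expected budget, over all adaptive randomized procedures, is asymptotic to
$$\frac{D-p}{p}\,T\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},$$
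where $T$ is the value of a linear program. One procedure attains this budget for all these simulators. For an atomless loss, the conditional means and variances determine $T$ within a factor of two. If the error requirement extends to simulators without a gradient, order $\log(1/\varepsilon)$ is necessary.

## 1 INTRODUCTION

The loss of a derivatives portfolio at a risk horizon is usually a conditional expectation with no closed form. Nested simulation generates outer scenarios and estimates the loss in each by averaging inner observations. A sample quantile of these averages estimates VaR.

Most analyses relate the mean squared error (MSE) to the budget $\Gamma$. Gordy and Juneja (2010) obtained the rate $\Gamma^{-2/3}$ for the standard estimator. For loss probabilities, Broadie et al. (2011) improved it by sequential allocation, and Giles and Haji-Ali (2019) reached $\Gamma^{-1}\log^2\Gamma$ by adaptive multilevel sampling. Xu et al. (2020) combined multilevel sampling with quasi-Monte Carlo.

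Kuang et al. (2024) introduced a different criterion, which asks only for the lattice point nearest to the VaR. They proved that the resulting modified MSE of a rounded estimator decays exponentially once the inner sample size exceeds a finite but unknown threshold. Their estimator uses independent, identically distributed (i.i.d.) inputs. In practice the user also controls these inputs, and most variance reduction techniques exploit that control.

In this paper, we ask how much such control can achieve under their criterion. A procedure may evaluate the simulator at any inputs, chosen adaptively and at random, and may stop at any time. It knows a bound on the conditional variance, and it must have error $O(\varepsilon)$ throughout a Sobolev class.

Under two assumptions on the simulator, uniqueness of the target and mean-square continuity, we find the optimal expected budget with its exact constant. The constant is a product of two factors. The first, $(D-p)/p$, depends only on the class. The second, $T$, measures the effort needed to exclude every change of the simulator that would move the target. For a homoscedastic model with a continuous positive loss density and a strict variance bound, $T$ is asymptotic to an explicit multiple of $\delta^{-2}$, where $\delta$ is the distance from the VaR to a rounding boundary. We also show that, in the same Sobolev class, stratifying the inputs of the original estimator improves its error from $\exp\{-Cn\}$ to $\exp\{-Cn\log n\}$, where $n$ is the number of scenarios.

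The closest earlier work on stratification is non-nested. Cubic stratification goes back to Haber (1966). Jin et al. (2003) proved exponential bounds for quantile estimators and showed that, under regularity conditions, stratified estimators have zero error probability at a finite sample size. Kunsch and Rudolf (2019) found the optimal dependence on the confidence level for integration in Sobolev spaces of continuous functions. For spaces containing discontinuous functions, as ours do, their upper bounds and those of Kunsch (2023) require at least order $\log(1/\varepsilon)$ evaluations for failure probability $\varepsilon$. Those bounds concern worst-case orders, whereas ours identifies a constant for each simulator.

Three ideas are borrowed from other areas. Learning the best design from a pilot and then verifying the answer follows Chernoff (1959) and Garivier and Kaufmann (2016). The program defining $T$ is a continuous version of fractional certificate complexity (Aaronson 2008; Tal 2013). The size of the small cubes in our lower bound is essentially the critical hole size for perforated domains (Cioranescu and Murat 1997).

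Section 2 formulates the problem, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. Complete proofs are in the appendices.

## 2 PROBLEM FORMULATION

Let $U\in\mathbb R^{d_1}$ and $V\in\mathbb R^{d_2}$, with $d_1,d_2\ge1$, be independent standard normal vectors that drive the outer and inner levels. Write $Z=(U,V)$ and $D=d_1+d_2$, and let $\gamma$ be the density of $Z$. A *simulator* is a Borel function $\psi:\mathbb R^D\to\mathbb R$ with $\|\psi\|^2:=\mathbb E[\psi(Z)^2]<\infty$. Its loss and conditional variance in scenario $u$ are
$$L_\psi(u)=\mathbb E[\psi(u,V)],\qquad s_\psi(u)^2=\mathrm{Var}(\psi(u,V)).$$
Inside probabilities and expectations, functions and sets of scenarios are evaluated at $U$.

Fix a known $\sigma>0$. Let $\mathcal M_0$ be the class of simulators with $s_\psi\le\sigma$ almost everywhere. For $1\le p<D$, let $\mathcal M_p\subset\mathcal M_0$ consist of those with a weak gradient satisfying $\mathbb E|\nabla\psi(Z)|^p<\infty$. No bound on this moment is given.

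Fix a level $\alpha\in(0,1)$ and a tolerance $\Delta>0$. The *indifference set* $Q(\psi)$ consists of the points of $\Delta\mathbb Z$ within $\Delta/2$ of some $\alpha$-quantile of $L_\psi(U)$. When the quantile $v_\alpha$ is unique, this is the set used by Kuang et al. (2024). For a lattice point $a$, put $t_\pm=a\pm\Delta/2$. Then
$$a\notin Q(\psi)\iff \mathbb P(L_\psi>t_+)>1-\alpha\ \text{ or }\ \mathbb P(L_\psi<t_-)>\alpha. \tag{1}$$
The modified MSE of an estimate $\widehat v$ is $\mathrm{MSE}^\Delta_\psi=\mathbb E_\psi[\mathrm{dist}^2(\widehat v,Q(\psi))]$.

Let $L_m=m^{-1}\sum_{j\le m}\psi(U,V_j)$, with independent copies $V_j$ of $V$. The *rounded estimator* takes the $\lceil n\alpha\rceil$th smallest of $n$ i.i.d. copies of $L_m$ and rounds it to the lattice.

A general *procedure* evaluates $\psi$ at points $z_1,z_2,\ldots$, stops after $\Gamma$ evaluations, and returns $\widehat v$. Each decision is a measurable function of a random seed and the values seen so far. The procedure has no other access to $\psi$. This covers stratification, quasi-Monte Carlo, importance sampling of the inputs, common random numbers and sequential allocation.

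A family of procedures indexed by $\varepsilon$ is *valid* on a class if, for every $\psi$ in the class,
$$\mathrm{MSE}^\Delta_\psi=O(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$
As in Kuang et al. (2024), the implied constant may depend on $\psi$. We seek the least expected budget $\mathbb E_\psi[\Gamma_\varepsilon]$ of a valid family.

Suppose $Q(\psi)=\{a\}$. Call a Borel set $S\subset\mathbb R^D$ *critical* if some $\phi\in\mathcal M_0$ with $a\notin Q(\phi)$ equals $\psi$ outside $S$. Define
$$T(\psi)=\inf\Big\{\int w\,dz:\ w\ge0,\ \int_S w\,dz\ge1\text{ for every critical }S\Big\}. \tag{2}$$
Thus $w$ is a sampling intensity that covers every way of changing the target. Since $\mathbb R^D$ is critical, $T(\psi)\ge1$.

## 3 THEORETICAL RESULTS

The following assumptions concern only the simulator at which the budget is measured.

**Assumption 1** The indifference set is a single point, $Q(\psi)=\{a\}$.

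**Assumption 2** The map $u\mapsto\psi(u,V)$ is continuous from $\mathbb R^{d_1}$ to $L^2$.

For a unique quantile, Assumption 1 excludes only a VaR lying exactly on a rounding boundary. Write
$$\ell=\log(1/\varepsilon),\qquad K=\frac{D-p}{p}\,\frac{\ell}{\log\ell}.$$

**Theorem 1** Let $1\le p<D$.

(a) If a family is valid on $\mathcal M_p$, then for every $\psi\in\mathcal M_p$ satisfying Assumptions 1 and 2,
$$\liminf_{\varepsilon\downarrow0}\mathbb E_\psi[\Gamma_\varepsilon]/K\ge T(\psi).$$

(b) There is a family, depending only on $\alpha,\Delta,\sigma,p,d_1,d_2$ and valid on $\mathcal M_p$, such that for every $\psi\in\mathcal M_p$ satisfying Assumption 1,
$$\limsup_{\varepsilon\downarrow0}\mathbb E_\psi[\Gamma_\varepsilon]/K\le T(\psi).$$

(c) If a family is valid on $\mathcal M_0$, then $\liminf_{\varepsilon\downarrow0}\mathbb E_\psi[\Gamma_\varepsilon]/\ell>0$ for every $\psi\in\mathcal M_0$ satisfying Assumptions 1 and 2.

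Parts (a) and (b) say that an expected budget $\Gamma$ at $\psi$ buys the guarantee
$$\varepsilon=\exp\Big\{-(1+o(1))\frac{p}{(D-p)T(\psi)}\,\Gamma\log\Gamma\Big\}$$
and no better one. The family in (b) needs neither the inner sample threshold nor the distance from the VaR to a boundary. Part (c) shows that the extra logarithm requires some regularity.

The lower bounds also apply at smooth simulators, where they are the cost of validity over the whole class. The simulators that defeat a cheaper family may be discontinuous. They need not satisfy the density assumptions of Kuang et al. (2024), which we do not impose.

We next evaluate $T$, dropping the subscript $\psi$. For a scenario with $g_\pm=|t_\pm-L|>0$, let $c_\pm$ be the unique root $c>1$ of
$$(1-1/c)\,(s^2+c\,g_\pm^2)=\sigma^2. \tag{3}$$
The proof shows that $1/c_\pm$ is the least fraction of inner inputs that must be altered to move the loss to $t_\pm$ within the variance bound. Set
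$$T_+=\inf_{\substack{G\subset\{L<t_+\}\\ \mathbb P(G)>\alpha}}\frac{\mathbb E[c_+;G]}{\mathbb P(G)-\alpha},\qquad T_-=\inf_{\substack{G\subset\{L>t_-\}\\ \mathbb P(G)>1-\alpha}}\frac{\mathbb E[c_-;G]}{\mathbb P(G)-(1-\alpha)}.$$

**Theorem 2** Let $\psi\in\mathcal M_0$.

(a) Under Assumption 1, $T(\psi)\le T_++T_-<\infty$. If also $\mathbb P(L=t_\pm)=0$, then $T(\psi)\ge\max\{T_+,T_-\}$.

(b) Suppose $s\equiv s_0<\sigma$, and $L$ has a density that is continuous and positive at $v_\alpha$. Obtain $\psi_\delta$ by adding a constant to $\psi$ so that its VaR becomes $t_+-\delta$. Then
$$T(\psi_\delta)\sim\frac{4(\sigma^2-s_0^2)}{\delta^2}\qquad\text{as }\delta\downarrow0.$$

The last expression involves neither $\alpha$ nor the value of the density.

The optimal procedure has a random budget. The speed $\Gamma\log\Gamma$ is also available with a fixed budget and a finite inner sample size, although we claim no optimal constant there. Let $D'=d_1+md_2$, and split $(0,1)^{D'}$ into $n=j^{D'}$ congruent cubes. Draw one uniform point from each, independently. Apply the inverse normal distribution function $\Phi^{-1}$ to every coordinate, and use the results as the $n$ inputs $(U,V_1,\ldots,V_m)$ of the rounded estimator.

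**Theorem 3** Let $\psi\in\mathcal M_p$ with $1\le p<D$. There is an $m_0$ such that, for each $m\ge m_0$, the stratified rounded estimator has $\mathrm{MSE}^\Delta_\psi=O(\exp\{-Cn\log n\})$ for some $C>0$ depending on $\psi$ and $m$.

### Proof Sketch

Suppose a procedure makes only $k$ evaluations in a critical set. An alternative simulator can imitate $\psi$ on $k$ cubes of side $r$, at a cost of order $kr^{D-p}$ in the $p$th moment of its gradient. It can therefore afford $r\approx k^{-1/(D-p)}$. Some choice of $k$ cubes captures all these evaluations with probability roughly
$$(kr^D)^k=\exp\Big\{-\frac p{D-p}\,k\log k\Big\}.$$
Validity then forces about $K$ evaluations in every critical set, which is the constraint in (2).

Conversely, take one uniform point from each of about $k$ small cubes. By the Sobolev–Poincaré inequality, almost all these cubes return an atypical value with probability at most about $k^{-p/(D-p)}$. Sampling with intensity $Kw$ ensures that a wrong answer requires about $K$ atypical values. The two exponents agree.

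## 4 EXAMPLES

### 4.1 A Normal Model

Take $\psi(u,v)=\mu+\sigma_1u+\sigma_2v$ with $\sigma_1>0$, $0<\sigma_2<\sigma$ and $\alpha>1/2$. Up to the shift $\mu$, this is the first example of Kuang et al. (2024). Choose $\mu$ so that $v_\alpha=t_+-\delta$. Here $D=2$. For $p=1$, letting first $\varepsilon\downarrow0$ and then $\delta\downarrow0$, the optimal budget is
$$(1+o(1))\,\frac{4(\sigma^2-\sigma_2^2)}{\delta^2}\,\frac{\ell}{\log\ell}.$$

Compare the i.i.d. rounded estimator with its best fixed $m$. The quantile of $L_m$ is $\mu+\Phi^{-1}(\alpha)(\sigma_1^2+\sigma_2^2/m)^{1/2}$, which lies below $t_+$ only if $m$ is at least of order $1/\delta$. In that case $0<\mathbb P(L_m<t_+)-\alpha=O(\delta)$. By Cramér's theorem for Bernoulli variables, the error exponent in $n$ is $O(\delta^2)$. That estimator therefore needs a budget at least of order $\delta^{-3}\ell$.

Appendix B also identifies a design that is asymptotically optimal as $\delta\downarrow0$. Its leading part gives a scenario with $L\le t_+-\delta/2$ effort approximately proportional to $(t_+-L)^{-2}$. Inverse-square allocations are discussed by Giles and Haji-Ali (2019), with a cap near the threshold. Here the leading part gives the scenarios nearest the threshold no effort at all.

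### 4.2 An Option Portfolio

Take the four-asset Black–Scholes portfolio of Kuang et al. (2024), and cap each call payoff so that the conditional variance is bounded by some $\sigma^2$. Then $d_1=d_2=4$. The simulator is bounded and locally Lipschitz, and its gradient grows at most exponentially. It therefore belongs to $\mathcal M_2$ and satisfies Assumption 2. Whenever its target VaR is unique, the optimal budget among families valid on $\mathcal M_2$ is asymptotic to $3T(\psi)\ell/\log\ell$.

## 5 CONCLUSIONS

With a known variance bound and validity required on $\mathcal M_p$, control of the inputs reduces the order of the budget from $\log(1/\varepsilon)$ by exactly a factor $\log\log(1/\varepsilon)$. We have identified the optimal constant for every simulator satisfying Assumptions 1 and 2. The optimal procedure is a theoretical construction, and we make no claim about its performance at practical budgets. The best constant under a deterministic budget is not determined here.

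## A PROOF OF THEOREM 1

### A.1 Preliminary Lemmas

For $b\in(0,1)$, let $H_j(b)$ be the set of $v$ for which the fractional part of $j\Phi(v_1)$ is less than $b$. It has probability $b$. For every integrable $f$, we have $\mathbb E[f(V);H_j(b)]\to b\,\mathbb E[f(V)]$ as $j\to\infty$. To see this, condition on the first coordinate of $V$ and approximate by step functions.

Consequently, let $f(V)$ have mean $L$ and variance $s^2$, and replace $f$ by the constant $L+x$ on $H_j(b)$. As $j\to\infty$,
$$\text{the mean tends to }L+bx,\qquad\text{the variance tends to }(1-b)(s^2+bx^2). \tag{4}$$
We also use the facts that mean and standard deviation are 1-Lipschitz in $L^2$, and that standard deviation is convex.

The first lemma turns approximate agreement of two simulators into exact agreement.

**Lemma 1** Let $\eta\in(0,1)$ and $\tau_0(\eta)=\sigma\eta^{3/2}/6$. Suppose $\psi,\phi\in\mathcal M_0$, $a\notin Q(\phi)$ and $\|(\phi-\psi)\mathbb I_{S^c}\|\le\tau_0(\eta)$. Then there are a set $E$ with $\mathbb P(Z\in E)\le2\eta$ and a simulator $\phi'$ such that $a\notin Q(\phi')$, $s_{\phi'}<\sigma$ almost everywhere, and $\phi'=\psi$ outside $S\cup E$.

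*Proof.* The two cases of (1) are symmetric, so assume $\mathbb P(L_\phi>t_+)>1-\alpha$. Put $\zeta=\eta\sigma/4$. Obtain $\phi_j$ from $\phi$ by assigning the value $L_\phi(u)+\sigma/2$ on $E_j=\mathbb R^{d_1}\times H_j(\eta)$. By (4), the conditional means tend to $L_\phi+2\zeta$, and the limiting standard deviations are at most $(1-3\eta/8)\sigma$. Fix $j$ so that
$$L_{\phi_j}>L_\phi+\zeta,\qquad s_{\phi_j}<\sigma-\zeta$$
outside a set of scenarios of probability at most $\eta/2$.

Let $\tilde\phi$ equal $\phi_j$ on $S\cup E_j$ and $\psi$ elsewhere. Then $\|\tilde\phi-\phi_j\|\le\tau_0(\eta)$. By Markov's inequality, $(\tilde\phi-\phi_j)(u,V)$ has $L^2$ norm at most $\zeta$ outside a second set of probability at most $\eta/2$.

Let $N$ be the union of the two exceptional sets. Put $\phi'=\tilde\phi$ for $u\notin N$, and $\phi'=t_++1$ for $u\in N$. Then $s_{\phi'}<\sigma$ and $\{L_{\phi'}>t_+\}\supset\{L_\phi>t_+\}$. Take $E=E_j\cup(N\times\mathbb R^{d_2})$. □

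The second lemma uses the Sobolev–Poincaré inequality. For $1\le p<D$, there is a constant $C_0=C_0(p,D)$ such that, if $I\subset\mathbb R^D$ is a cube of side $r$, $\xi$ is uniform on $I$ and $f\in W^{1,p}(I)$, then
$$\mathbb E\big|f(\xi)-\mathbb Ef(\xi)\big|^{Dp/(D-p)}\le\Big(C_0\,r^{p-D}\int_I|\nabla f|^p\Big)^{D/(D-p)}. \tag{5}$$
See Evans and Gariepy (2015, Section 4.5) for balls. A bi-Lipschitz change of variables gives the version for cubes.

**Lemma 2** Let $\xi_1,\ldots,\xi_n$ be independent and uniform on disjoint cubes $I_1,\ldots,I_n$ of side at least $r$. Suppose $f\in W^{1,p}(I_i)$ for each $i$, and $\sum_i\int_{I_i}|\nabla f|^p\le\mathcal E$. For $\tau,x,y>0$, put
$$q=\Big(\frac{C_0\,\mathcal E\,r^{p-D}}{\tau^px}\Big)^{D/(D-p)},\qquad \nu=\sum_i\mathbb P(f(\xi_i)>2\tau).$$
If $nq\le x$, then
$$\mathbb P\big(\#\{i:f(\xi_i)>0\}\le\nu-2x-y\big)\le2^nq^y.$$

*Proof.* We may assume $q<1$. At most $x$ cubes have $\int_{I_i}|\nabla f|^p>\mathcal E/x$; discard them. On each remaining cube, (5) gives $\mathbb P(|f(\xi_i)-\mathbb Ef(\xi_i)|\ge\tau)\le q$.

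A remaining cube with $\mathbb Ef(\xi_i)\le\tau$ contributes at most $q$ to $\nu$. Hence at least $\nu-x-nq\ge\nu-2x$ remaining cubes have $\mathbb Ef(\xi_i)>\tau$. Each of these gives $f(\xi_i)\le0$ with probability at most $q$. The event in question requires at least $y$ of them to do so. A union bound over subsets completes the proof. □

The third lemma is a density-free form of the finite inner sample argument of Kuang et al. (2024).

**Lemma 3** Let $\psi\in\mathcal M_0$, $\underline t=\min Q(\psi)-\Delta/2$ and $\bar t=\max Q(\psi)+\Delta/2$. There are $\beta>0$ and $m_0$ such that, for $m\ge m_0$,
$$\mathbb P(L_m<\bar t)\ge\alpha+2\beta,\qquad\mathbb P(L_m>\underline t)\ge1-\alpha+2\beta. \tag{6}$$
Let $\tilde v$ be the $\lceil n\alpha\rceil$th smallest of $n$ independent variables whose laws average to the law of $L_m$. If $n\min\{\alpha,1-\alpha\}\ge3$, the rounding of $\tilde v$ satisfies
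$$\mathrm{MSE}^\Delta_\psi\le C\,\mathbb P\big(\tilde v\notin(\underline t,\bar t)\big)^{1/2}, \tag{7}$$
where $C$ does not depend on $m$ or $n$.

*Proof.* All $\alpha$-quantiles lie in $(\underline t,\bar t)$, so $\mathbb P(L_\psi<\bar t)>\alpha$ and $\mathbb P(L_\psi>\underline t)>1-\alpha$. Since $L_m\to L_\psi$ in $L^2$, the portmanteau theorem gives (6).

If $|\tilde v|>x$, at least $j=\lceil n\min\{\alpha,1-\alpha\}\rceil$ of the variables exceed $x$ in absolute value. Independence and $\mathbb E[L_m^2]\le\|\psi\|^2$ give
$$\mathbb P(|\tilde v|>x)\le\frac{(n\|\psi\|^2/x^2)^j}{j!}\le(C'/x^2)^j,$$
with $C'$ independent of $m$ and $n$. As $j\ge3$, the fourth moment of $\tilde v$ is uniformly bounded. The loss vanishes when $\tilde v\in(\underline t,\bar t)$, so the Cauchy–Schwarz inequality gives (7). □

### A.2 The Lower Bounds

We prove (a) and (c) together. If either fails, there are $\varepsilon_j\downarrow0$, numbers $K_j\to\infty$ and $T'<T(\psi)$ such that
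$$\mathbb E_\psi[\Gamma_{\varepsilon_j}]\le T'K_j.$$
Write $\ell_j=\log(1/\varepsilon_j)$. For (a), $K_j$ is the value of $K$ at $\varepsilon_j$. For (c), take $T'=1/2$ and $K_j=2\mathbb E_\psi[\Gamma_{\varepsilon_j}]+\sqrt{\ell_j}=o(\ell_j)$. We construct one simulator on which validity fails.

**Step 1: An undersampled alternative.** Let $\mu_j(S)$ be the expected number of evaluations in $S$ under $\psi$, divided by $K_j$. Along a subsequence, $\mu_j$ converges vaguely to a measure $\mu$ of mass at most $T'$. Let $w$ be the density of its absolutely continuous part, and fix $\rho\in(T'/T(\psi),1)$.

Since $\int w/\rho<T(\psi)$, some critical set $S$ has $\int_Sw<\rho$. Apply Lemma 1 with $\eta$ so small that $\int_{S\cup E}w<\rho$, and let $\phi'$ be the resulting simulator. By symmetry, assume $\mathbb P(L_{\phi'}>t_+)>1-\alpha$.

Remove from $S\cup E$ a Lebesgue-null set carrying the singular part of $\mu$. By outer regularity, the remainder lies in an open set $O$ with $\mu(O)<\rho$. The function $\phi'-\psi$ vanishes almost everywhere outside $O$, so it can be approximated in $\|\cdot\|$ by functions $h\in C_c^\infty(O)$. For a close enough approximation, the set
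$$G=\{u:L_{\psi+h}(u)>t_+,\ s_{\psi+h}(u)<\sigma\}$$
has probability greater than $1-\alpha$. It is open by Assumption 2.

Choose $\theta_1\in C_c^\infty(G)$ with $0\le\theta_1\le1$ and $\mathbb P(\theta_1=1)>1-\alpha$. By compactness, there is a $\zeta>0$ such that
$$L_{\psi+h}>t_++\zeta,\qquad s_{\psi+h}<\sigma-\zeta\qquad\text{on }\operatorname{supp}\theta_1. \tag{8}$$

Let $F=\operatorname{supp}h$. Since $F$ is compact, $\limsup_j\mu_j(F)\le\mu(F)<\rho$. Fix $\rho'\in(\rho,1)$ and put $k_j=\lfloor\rho'K_j\rfloor$. Let $A_j$ be the event that at most $k_j$ evaluations fall in $F$ and $|\widehat v-a|<\Delta/2$. Markov's inequality and validity at $\psi$ give $\mathbb P_\psi(A_j)\ge b_0>0$ for all large $j$.

**Step 2: Cubes that capture the evaluations.** Put
$$r_j=(k_j\log k_j)^{-1/(D-p)}\ \text{ for (a)},\qquad r_j=\ell_j^{-1/D}\ \text{ for (c)}.$$
Cover a fixed cube containing $F$ by $M_j\asymp r_j^{-D}$ grid cubes of side $r_j$. In both cases $k_j/M_j\to0$.

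On $A_j$, some union of $k_j$ grid cubes contains all the evaluations in $F$. Hence there is a deterministic union $B_j$ of $k_j$ grid cubes such that
$$\mathbb P_\psi(A_j,\ \text{all evaluations in }F\text{ lie in }B_j)\ge b_0\binom{M_j}{k_j}^{-1}\ge b_0\Big(\frac{k_j}{eM_j}\Big)^{k_j}. \tag{9}$$
For (a),
$$k_j\log(eM_j/k_j)=(1+o(1))\frac p{D-p}\,k_j\log k_j=(\rho'+o(1))\ell_j.$$
For (c), the same quantity is $o(\ell_j)$, because $k_j=o(\ell_j)$ and $M_j\asymp\ell_j$. In both cases, the ratio of the probability in (9) to $\varepsilon_j$ tends to infinity.

**Step 3: One simulator for infinitely many $j$.** Let $\chi_j(z)=(1-\mathrm{dist}(z,B_j)/r_j)_+$. Its support has volume at most $3^Dk_jr_j^D\to0$. For (a), we also have
$$\int|\nabla\chi_j|^p\le3^Dk_jr_j^{D-p}=3^D/\log k_j\to0.$$
By passing to a subsequence, we can make $\sum_j\mathbb E[\chi_j(Z)]$ as small as we wish. For (a), we also arrange that $\sum_j\|\chi_j\|_{W^{1,p}}<\infty$. Define
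$$\chi=\min\Big\{1,\sum_j\chi_j\Big\},\qquad\bar\chi(u)=\mathbb E[\chi(u,V)],\qquad\theta_2=\min\big\{1,(2-2\|h\|_\infty^2\bar\chi/\zeta^2)_+\big\},$$
and
$$\phi=\psi+\theta_1\theta_2(1-\chi)h.$$

If $\theta_1\theta_2(u)>0$, then $(\chi h)(u,V)$ has $L^2$ norm at most $\|h\|_\infty\bar\chi(u)^{1/2}<\zeta$. By (8), the function $\psi+(1-\chi)h$ then has conditional mean above $t_+$ and standard deviation below $\sigma$. Convexity gives $\phi\in\mathcal M_0$.

Markov's inequality gives $\mathbb P(\theta_2<1)\le2\|h\|_\infty^2\mathbb E[\chi(Z)]/\zeta^2$. We choose the subsequence to make this so small that
$$\mathbb P(L_\phi>t_+)\ge\mathbb P(\theta_1=\theta_2=1)>1-\alpha.$$
Thus $a\notin Q(\phi)$.

For (a), $\chi$ and $\bar\chi$ belong to $W^{1,p}$, and $\theta_2$ is a Lipschitz function of $\bar\chi$. So $\phi-\psi$ is a compactly supported product of bounded functions in $W^{1,p}_{\rm loc}$. Hence $\phi\in\mathcal M_p$.

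Finally, $\phi=\psi$ outside $F$ and on every $B_j$ in the subsequence. On the event in (9), the procedure therefore has the same run under $\phi$ as under $\psi$, given the same seed. Its answer is then at least $\Delta/2$ from $Q(\phi)$. It follows that $\mathrm{MSE}^\Delta_\phi/\varepsilon_j\to\infty$, which contradicts validity. □

### A.3 The Upper Bound

A *step function* is a finite rational combination of indicators of dyadic cubes. A *certificate* is a tuple $(a,\psi^\circ,w,\tau,\eta)$, where $a\in\Delta\mathbb Z$, $\psi^\circ$ and $w\ge0$ are step functions, and $\tau,\eta\in(0,1)$ are rational, such that
$$\int w\,\mathbb I_{\{|\phi-\psi^\circ|>3\tau\}}\,dz\ge1+7\eta\qquad\text{for all }\phi\in\mathcal M_0\text{ with }a\notin Q(\phi). \tag{10}$$
The set of certificates is countable and does not depend on the unknown simulator. The *cost* of a certificate is $\int w$, and its *misfit* at $\psi$ is $\int w\,\mathbb I_{\{|\psi-\psi^\circ|>\tau\}}$.

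**Lemma 4** Let $\psi\in\mathcal M_0$ satisfy Assumption 1, and let $T'>T(\psi)$. Some certificate has cost less than $T'$ and misfit at $\psi$ at most its parameter $\eta$.

*Proof.* Choose a rational $\eta\in(0,1/4)$ with $\lambda(T(\psi)+2\eta)<T'$, where $\lambda=(1+7\eta)/(1-2\eta)$. Take $w_0$ feasible in (2) with $\int w_0<T(\psi)+\eta$. Take a step function $w_1\ge0$ with $\int|w_1-w_0|<\eta$, and put $w=\lambda w_1$. Then $\int w<T'$.

Choose $\eta'\in(0,1)$ so that $\mathbb P(Z\in E)\le2\eta'$ implies $\int_Ew_1\le\eta$. Choose a rational $\tau\in(0,1)$ with $4\tau\le\tau_0(\eta')$. Since $w/\gamma$ is bounded, a step function $\psi^\circ$ close enough to $\psi$ has $\|\psi^\circ-\psi\|\le\tau$ and gives misfit at most $\eta$.

To check (10), let $\phi\in\mathcal M_0$ with $a\notin Q(\phi)$, and put $S=\{|\phi-\psi^\circ|>3\tau\}$. Then $\|(\phi-\psi)\mathbb I_{S^c}\|\le4\tau$. By Lemma 1, $S\cup E$ is critical for some $E$ with $\int_Ew_1\le\eta$. Hence $\int_Sw_1\ge1-2\eta$, which gives (10). □

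**The test.** For each certificate, fix a partition of $\{w>0\}$ into cubes $R_1,\ldots,R_J$ on which $\psi^\circ$ is constant and $w$ equals a constant $w_i$. Its *size* is the largest of the numbers
$$|a|,\quad1/\tau,\quad1/\eta,\quad J,\quad w_i^{\pm1},\quad|R_i|^{\pm1},\quad\sup_{R_i}1/\gamma\qquad(i\le J).$$
The *test at intensity $k$* splits each $R_i$ into $\lceil(kw_i|R_i|)^{1/D}\rceil^D$ congruent cubes and evaluates $\psi$ at one independent uniform point in each. Let $N_k$ count the points at which $|\psi-\psi^\circ|>\tau$.

**The procedure.** Fix an enumeration of the certificates. For small $\varepsilon$, put $\Lambda=\log\log\ell$, and consider the certificates whose index and size are both at most $\Lambda$.

1. Test each of them at intensity $\sqrt K$. Among those with $N_{\sqrt K}\le2\eta\sqrt K$, select one of least cost.
2. Test the selected certificate at intensity $K$, using fresh points. If $N_K\le4\eta K$, return its value $a$.
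3. If no certificate was selected, or the second test fails, return the i.i.d. rounded estimator with $m=\lceil\ell\rceil$ and $n=m^2$, using fresh inputs.

All estimates below hold for small $\varepsilon$, uniformly over the certificates considered and over $k\in\{\sqrt K,K\}$. Since $kw_i|R_i|\ge1$, the small cubes in $R_i$ have volume between $2^{-D}/(kw_i)$ and $1/(kw_i)$. The number $n_k$ of evaluations in a test satisfies
$$n_k=k\cdot\mathrm{cost}+O(\Lambda^3k^{1-1/D})\le2\Lambda^3k,\qquad\mathbb E[N_k]=k\cdot\mathrm{misfit}+O(\Lambda^3k^{1-1/D}). \tag{11}$$

**Validity.** Fix $\psi\in\mathcal M_p$, and condition on selecting a certificate with $a\notin Q(\psi)$. Apply Lemma 2 to the second test, with
$$f=|\psi-\psi^\circ|-\tau,\qquad x=\eta K,\qquad y=(1+\eta)K.$$
We may take $r=\frac12(K\Lambda)^{-1/D}$ and $\mathcal E=\Lambda\,\mathbb E|\nabla\psi(Z)|^p$. Then $q\le\Lambda^{O(1)}K^{-p/(D-p)}$, so $n_Kq\le x$.

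By (10) and the upper bound on the cube volumes, $\nu\ge(1+7\eta)K$. Thus $\nu-2x-y\ge4\eta K$, and
$$\log\mathbb P(N_K\le4\eta K)\le-(1+\eta)\frac p{D-p}K\log K+O(\Lambda^3K)=-(1+\eta)\ell+O\Big(\frac{\Lambda^3\ell}{\log\ell}\Big).$$
Since $\eta\ge1/\Lambda$, the right side is eventually at most $-\ell-\ell/(2\Lambda)$. The squared error of $a$ is $O(\Lambda^2)$, so step 2 contributes $o(\varepsilon)$ to the modified MSE.

For step 3, Hoeffding's inequality and (6) bound the probability in (7) by $2\exp\{-8n\beta^2\}$. As $n\ge\ell^2$, this step also contributes $o(\varepsilon)$.

**Budget.** Let $\psi$ satisfy Assumption 1, and let $T'>T(\psi)$. The certificate of Lemma 4 is eventually among those considered. By (11) and Hoeffding's inequality,
$$\mathbb P\big(|N_k-k\cdot\mathrm{misfit}|>\eta k\big)\le2\exp\{-k/(4\Lambda^5)\}\le2\exp\{-K^{1/3}\}.$$
So no test has such a deviation, except on an event of probability at most $2(\Lambda+1)\exp\{-K^{1/3}\}$.

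Outside that event, the certificate of Lemma 4 passes step 1. The selected certificate then has cost less than $T'$ and misfit at most three times its own $\eta$, so it passes step 2. The budget used is at most $2\Lambda^4\sqrt K+T'K+o(K)=T'K+o(K)$.

The budget is always $O(\ell^3)$, so the exceptional event contributes $o(1)$ to its expectation. Letting $T'\downarrow T(\psi)$ proves (b). □

## B PROOF OF THEOREM 2

We treat the boundary $t=t_+$ and write $g=g_+$ and $c=c_+$. The other boundary is symmetric. Equation (3) gives the identities
$$cg^2=g^2+\sigma^2-(1-1/c)s^2,\qquad\sigma^2+(c-1)^2g^2=(1-1/c)(s^2+c^2g^2). \tag{12}$$
In particular, $c\le1+\sigma^2/g^2$. Assumption 1 gives $\mathbb P(L\le t-x)>\alpha$ for some $x>0$, so $T_+<\infty$.

**Upper bound in (a).** Let $G\subset\{L<t\}$ with $\mathbb P(G)>\alpha$, and put $y^*=L+cg$. Define
$$w_+(u,v)=\gamma(u,v)\,\frac{c\,\mathbb I_G(u)}{\mathbb P(G)-\alpha}\cdot\frac{(\psi(u,v)-y^*)^2}{s^2+c^2g^2}.$$
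Its integral is $\mathbb E[c;G]/(\mathbb P(G)-\alpha)$.

Let $\phi\in\mathcal M_0$ equal $\psi$ outside $S$, with $\mathbb P(L_\phi>t)>1-\alpha$. Fix $u\in G$ with $L_\phi(u)>t$. Write $Y=\psi(u,V)$, and let $S_u$ be the section of $S$ at $u$. Some convex combination $Y'$ of $Y$ and $\phi(u,V)$ has mean $t$. It has variance at most $\sigma^2$ and equals $Y$ outside $S_u$. By (12),
$$\mathbb E[(Y-y^*)^2;V\notin S_u]\le\mathbb E[(Y'-y^*)^2]\le\sigma^2+(c-1)^2g^2=(1-1/c)\,\mathbb E[(Y-y^*)^2].$$
Therefore $\mathbb E[(Y-y^*)^2;V\in S_u]\ge(s^2+c^2g^2)/c$.

Such scenarios have probability at least $\mathbb P(G)-\alpha$, so $\int_Sw_+\ge1$. The sum of $w_+$ and its counterpart $w_-$ is therefore feasible in (2). Taking infima gives $T\le T_++T_-$.

**Lower bound in (a).** Suppose $w$ is feasible and $\int w<x<T_+$. Let $W(u)=\mathbb E[(w/\gamma)(u,V)]$, so that $\mathbb E[W]=\int w$. Put
$$\pi=\min\{1,c/x\}\,\mathbb I_{\{L<t\}},\qquad G=\{L<t,\ c<x\}.$$
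Then
$$\mathbb P(L<t)-\mathbb E[\pi]=\mathbb P(G)-\mathbb E[c;G]/x<\alpha.$$
The inequality is immediate if $\mathbb P(G)\le\alpha$, and otherwise follows from $x<T_+$.

Lyapunov's convexity theorem states that, on an atomless space, a $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many integrable functions. It gives a set $A\subset\{L<t\}$ with
$$\mathbb P(A)=\mathbb E[\pi],\qquad\mathbb E[W/c;A]=\mathbb E[W\pi/c]\le\mathbb E[W]/x<1.$$
Since $\mathbb P(L=t)=0$, we have $\mathbb P(L>t)+\mathbb P(A)>1-\alpha$.

Put $b=1/c+\eta(1-1/c)$, with $\eta\in(0,1)$ so small that $\mathbb E[bW;A]<1$. For $u\in A$, replace $\psi(u,\cdot)$ on $H_j(b(u))$ by $L+g\sqrt{c/b}$. This value is square-integrable, because $g^2c/b\le(g^2+\sigma^2)/\eta$. By (4) and (3), the new conditional mean and variance tend to
$$L+g\sqrt{cb}>t\qquad\text{and}\qquad(1-b)(s^2+cg^2)<\sigma^2.$$

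For finite $j$, some scenarios in $A$ may still have mean at most $t$ or variance above $\sigma^2$. Their probability tends to zero. In these scenarios, replace the whole function by $t+1$.

The result lies in $\mathcal M_0$ and satisfies (1), so the modified set $S_j$ is critical. Dominated convergence gives $\int_{S_j}w\to\mathbb E[bW;A]<1$, which contradicts feasibility.

**Part (b).** Put $\omega=\sigma^2-s_0^2$, and let $f$ be the loss density at $v_\alpha$. The first identity in (12) reads $cg^2=g^2+\omega+s_0^2/c$. Hence
$$\omega/g^2\le c\le\omega/g^2+1+s_0^2/\omega.$$
Among subsets of $\{L<t\}$ with a given probability above $\alpha$, the quantity $\mathbb E[g^{-2};G]$ is minimized by $G_x=\{L\le t-x\}$ for some $0\le x<\delta$. It is infinite when $x=0$. Continuity of the density gives, uniformly over $0<x<\delta$ as $\delta\downarrow0$,
$$\mathbb E[g^{-2};G_x]=\frac{f+o(1)}x,\qquad\mathbb P(G_x)-\alpha=(f+o(1))(\delta-x).$$
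Thus
$$T_+\ge(1-o(1))\inf_{0<x<\delta}\frac{\omega}{x(\delta-x)}=(1-o(1))\frac{4\omega}{\delta^2}.$$
The choice $x=\delta/2$ gives the matching upper bound, since the bounded part of $c$ contributes $O(1/\delta)$. Taking $G=\{L>a\}$ shows that $T_-$ stays bounded. Part (a) completes the proof. □

## C PROOF OF THEOREM 3

Take $m_0$ and $\beta$ from Lemma 3, and fix $m\ge m_0$. Regard $L_m$ as a function of the uniform coordinates in $(0,1)^{D'}$. It belongs to $W^{1,p}$ on every compact subcube.

By (6), there are $\tau>0$ and a compact subcube $R$ such that $R\cap\{\bar t-L_m>2\tau\}$ has volume at least $\alpha+\beta$. For large $n$, the strata meeting $R$ lie in a fixed compact subcube. Apply Lemma 2 to these strata in dimension $D'$, with
$$f=\bar t-L_m,\qquad r=n^{-1/D'},\qquad x=\beta n/4,\qquad y=\beta n/2.$$
Here $\nu\ge(\alpha+\beta)n$ and $q=O(n^{-p/(D'-p)})$, so $nq\le x$ for large $n$. The probability that at most $\alpha n$ sampled values lie below $\bar t$ is therefore at most
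$$2^nq^{\beta n/2}=\exp\Big\{-\Big(\frac{\beta p}{2(D'-p)}+o(1)\Big)n\log n\Big\}.$$
The same argument bounds the probability that at most $(1-\alpha)n$ values lie above $\underline t$. Outside these two events, the sample quantile lies in $(\underline t,\bar t)$. Inequality (7) completes the proof. □
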